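# The Limits of Edge Sampling for Local Triadic Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

The Triad algorithm of Sarpe and Gionis estimates the average local clustering or closure coefficient of every bucket of a node partition from one sample of edges. It splits the weight of each triangle among its three edges by a rule with one tunable parameter. The best split for a given graph can need far fewer samples, but it depends on triangles that the algorithm has not seen.

We determine how closely an algorithm can approach the sample size $B$ guaranteed by the split of least second moment. We work in a query model where degrees, wedge counts and a range bound are given, and listing the triangles of an edge costs one query. Suppose that each edge lies in at most $D$ triangles, that these meet at most $\chi\le D+2$ buckets, and that the algorithm explores to depth $r$ from its random samples. Then the optimal worst-case ratio of expected queries to $B$ is
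$$D^{1/2^r}+\sqrt{\chi},$$
up to a factor $O(5^r)$ and logarithmic factors. The lower bounds cover biased, nonlinear and adaptive estimators. They use large graphs and an accuracy chosen with the graph. Triad has depth 0, and on some graphs it makes $\Omega(D/\log^3D)$ times as many queries as our algorithm. No depth removes the term $\sqrt\chi$.

## 1 Introduction

The local clustering coefficient [17] and the local closure coefficient [18] measure how often the two-edge paths at a node close into triangles. Their averages over groups of nodes, such as degree classes or communities, are common summaries of a network.

Sarpe and Gionis [15] introduced Triad to estimate these averages for all buckets of a partition. Triad samples edges uniformly and lists their triangles, so one sample can serve many buckets. A triangle at a node $v$ can be found from any of its three edges. Triad gives a fraction $q$ of its weight to each edge at $v$ and the rest to the opposite edge. It tunes $q$ to reduce the variance and stops when an empirical confidence bound is small enough. Its authors ask whether tighter sample bounds are possible.

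We ask how far this approach can be taken. Letting every triangle choose its own split keeps the estimator unbiased, and the best choice gives a natural target $B$ for the sample size. However, the best split at an edge depends on the loads of nearby edges, which depend on edges farther away. An algorithm must pay for every edge that it inspects.

Let $D$ bound the number of triangles on an edge, and let $\chi$ bound the number of buckets that they meet. In the query model of Section 2, we prove the following for both coefficients.

- **Limited depth costs $D^{1/2^r}$.** Every algorithm of depth $r$ needs $\Omega(D^{1/2^r}B)$ queries on some one-bucket input (Theorem 2). In particular, no choice of $q$ and no sharper concentration inequality removes Triad's worst-case factor $D$.
- **Sharing samples among buckets costs $\sqrt\chi$.** Every algorithm, of any depth, needs $\Omega(\sqrt\chi\,B)$ queries on some input (Theorem 3).
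- **Both bounds are attained**, up to $O(5^r)$ and logarithmic factors, by a new algorithm called Cascade (Theorem 1). Its cost includes all exploration. Depth $\lceil\log_2\log_2D\rceil$ makes $D^{1/2^r}$ constant, and $5^r$ is then polylogarithmic in $D$.

In both lower bounds the accuracy is part of the hard input. Our results concern query counts, and we report no experiments.

## 2 Preliminaries

Let $G=(V,E)$ be a simple graph with $m$ edges, and let $V_1,\dots,V_k$ partition $V$ into *buckets*. Write $d_v$ for the degree of $v$, $\mathcal N_v$ for its neighbors, and $\Delta_v$ for its triangles. For an edge $e$, let $\mathcal N_e$ be the common neighbors of its endpoints. Put
$$W_v=\binom{d_v}{2}\quad\text{(clustering)}\qquad\text{or}\qquad W_v=\frac12\sum_{u\in\mathcal N_v}(d_u-1)\quad\text{(closure)}.$$
The coefficient of $v$ is $|\Delta_v|/W_v$, or zero if $W_v=0$. Its average over $V_j$ is $\Psi_j$. For a function $y$ on $E$, we write $\mathbb E\,y$ for its mean over a uniform edge.

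**Splits.** Fix a bucket $V_j$. A *corner* $c$ is a triangle together with one of its nodes $v\in V_j$. Its *base* is the edge opposite $v$, and its other two edges are its *sides*. We write $e\in c$ for any of the three. The weight of $c$ is $w_c=m/(|V_j|W_v)$, so that $\sum_cw_c=m\Psi_j$.

**Definition 1.** A *split* consists of numbers $x_{c,e}\ge0$ with $\sum_{e\in c}x_{c,e}=1$ for every corner $c$. The *load* of an edge is $f_x(e)=\sum_{c\ni e}x_{c,e}w_c$. We set
$$M_j=\min_x\mathbb E f_x^2,\qquad M=\max_jM_j .$$

Every split has $\mathbb Ef_x=\Psi_j$. Triad uses the split $x^q$, for $q\in[0,1/2]$, which gives $q$ to each side and $1-2q$ to the base. We denote its load by $f^q_j$.

**Example.** Let $D$ triangles share one edge $e$, with no other edges present. If the bucket consists of the $D$ nodes outside $e$, then $q=0$ puts all weight on $e$, while $q=1/2$ spreads it evenly. If the bucket is one endpoint of $e$, then $q=0$ spreads the weight evenly, while $q=1/2$ puts half of it on $e$.

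**Access model.** An algorithm is given $m$ and the degree, bucket and value $W_v$ of every node. It is also given an integer $D\ge2$ with $|\mathcal N_e|\le D$ for all $e$, and a pair $(q,R)$ with $f^q_j(e)\le R$ for all $j$ and $e$. Triad computes such an $R$ in preprocessing. There are four queries, each of unit cost:

- $\mathtt{Edge}()$ returns a uniform edge $e$ and $\mathcal N_e$.
- $\mathtt{List}(u,v)$ reports whether $uv$ is an edge and, if so, returns $\mathcal N_{uv}$.
- $\mathtt{Node}(j)$ returns a uniform node of $V_j$.
- $\mathtt{Neighbor}(v)$ returns a uniform neighbor of $v$.

Node arguments must be taken from earlier answers. The queries $\mathtt{Edge}$ and $\mathtt{Node}$ have *depth* 0. Any other query has depth one more than the deepest query that supplied one of its arguments. An algorithm has depth $r$ if all its queries have depth at most $r$. It may choose its queries and its stopping time adaptively. Triad's sampling has depth 0, including the pilot sample that selects $q$.

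**Problem 1.** Given $0<\varepsilon\le R$ and $0<\eta\le1/2$, output estimates that, with probability at least $1-\eta$, are within $\varepsilon$ of $\Psi_j$ for all $j$.

This is the problem of [15] with a common accuracy for all buckets. An algorithm *solves* it if the guarantee holds on every valid input. Our benchmark is
$$B=\frac{M}{\varepsilon^2}+\frac R\varepsilon .$$
Finally, $\chi$ bounds the number of buckets met by the triangles of any one edge. One can always take $\chi\le\min\{k,D+2,\widehat\chi\}$, where $\widehat\chi$ is the parameter in the pseudo-dimension bound of [15].

**Lemma 1.** The following hold.

(a) For every $y:E\to\mathbb R_{\ge0}$, we have $\frac1m\sum_cw_c\min_{e\in c}y(e)\le\sqrt{M_j\,\mathbb Ey^2}$.

(b) We have $\frac1m\sum_cw_c^2\le3M_j$, and every split has $\mathbb Ef_x^2\le9DM_j$.

(c) We have $\sum_j\Psi_j^2\le\chi M$.

(d) A split attaining $M_j$ has all loads at most $R$.

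By (d) and Bernstein's inequality, $O(B\log(k/\eta))$ sampled edges would suffice if each came with its optimal loads.

## 3 Methods

We first define the estimators of Cascade, then the algorithm, and then state its guarantees. All proofs are in Appendix A.

### 3.1 New estimates for bucket averages

Fix a bucket $V_j$, a depth $r\ge1$ and a parameter $0<\theta\le2R$. Let $g=f_j^0$, so $g(e)$ is the weight of the corners with base $e$. A corner is *light* if its base has $g(e)\le\theta$, and *heavy* otherwise. Light corners go to their bases.

Heavy corners are offered to their edges at increasing thresholds
$$\Lambda=\{\theta,2\theta,4\theta,\dots,\lambda_{\max}\},$$
where $\lambda_{\max}\le2R$ is the first term that is at least $R$. At threshold $\lambda$, an edge tends to claim a corner if its unclaimed corners weigh less than $\lambda$. Two recursive procedures implement this rule. Every call uses fresh randomness, and the edges of each corner have a fixed order.

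> **$\mathtt{Trial}(c,\lambda,t)$**
>
> *Stage 0.* If $\lambda\ge\min\{3Dw_c,R\}$, an edge $e\in c$ drawn with probability $x^q_{c,e}$ claims $c$.
>
> *Stage $i=1,\dots,t$, while $c$ is unclaimed.* Run $\mathtt{Race}(e,\lambda,i)$ for all three $e\in c$. The first edge whose race returns $\bot$, if any, claims $c$.
>
> The corner *survives* if it is not claimed.

> **$\mathtt{Race}(e,\lambda,t)$**
>
> List the triangles of $e$ and put $w(e)=\sum_{c\ni e}w_c$. Repeat:
> 1. With probability $\lambda/(\lambda+w(e))$, return $\bot$.
> 2. Draw $c\ni e$ with probability $w_c/w(e)$. Return $c$ if it survives $\mathtt{Trial}(c,\lambda,t-1)$.

Imagine running $\mathtt{Trial}(c,\lambda,r)$ on a heavy corner for increasing $\lambda\in\Lambda$ until it is claimed. This happens at the latest in stage 0 of $\lambda_{\max}$. The claim probabilities therefore define a split, which we call the *cascade split*.

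We estimate its load at a sampled edge $e$ without computing it. For $\lambda\in\Lambda$ and $0\le t\le r$, generate a bit $Y_{\lambda,t}$ as follows.

1. Select at most one corner. If $t\ge1$, use the output of $\mathtt{Race}(e,\lambda,t)$. If $t=0$, select each $c\ni e$ satisfying $\lambda\ge\min\{3Dw_c,R\}$ with probability $x^q_{c,e}w_c/\lambda$.
2. Set $Y_{\lambda,t}=1$ exactly when a corner $c$ was selected and it passes three tests:
   - $c$ is heavy;
   - $c$ survives $\mathtt{Trial}(c,\lambda',r)$ for every $\lambda'<\lambda$ in $\Lambda$;
   - if $t\ge1$, then $\mathtt{Race}(e',\lambda,t)\ne\bot$ for every $e'$ preceding $e$ in $c$.

The estimator is
$$Z_j=g(e)\,\mathbf 1[g(e)\le\theta]+\sum_{\lambda\in\Lambda}\sum_{t=0}^r\lambda Y_{\lambda,t}.$$

**Lemma 2.** The estimator is well defined and has depth $r$. It satisfies $\mathbb EZ_j=\Psi_j$ and $0\le Z_j\le6(r+1)R$.

### 3.2 The Cascade algorithm

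Put $\rho=D^{1/2^r}$ and $\nu_j=\frac1m\sum_{v\in V_j}d_v$, so that $\sum_j\nu_j=2$. The algorithm doubles a guess for $\rho M$.

> **Algorithm 1: Cascade.** For phases $i=0,1,2,\dots$:
> 1. Set $\mu_i=2^iR\varepsilon$, $\ \bar\mu_i=304(r+1)\mu_i$, and $\ell_i=\ln(40k(i+1)^2/\eta)$.
> 2. For every bucket set $\theta_j=\min\{\sqrt{\rho\mu_i/\nu_j},\,2R\}$, with $\theta_j=2R$ if $\nu_j=0$.
> 3. Sample $s_i=\lceil10\bar\mu_i\ell_i/\varepsilon^2\rceil$ new edges. On each, evaluate every $Z_j$ with parameter $\theta_j$.
> 4. If the sample mean of $Z_j^2$ is at most $2\bar\mu_i$ for all $j$, return the sample means of the $Z_j$.

There are two special cases. If $\theta_j=2R$ and $q\le1/4$, then $g\le2f_j^q\le\theta_j$ everywhere. No corner is heavy, so we evaluate $Z_j=g(e)$ without exploring. If $r=0$, we use $Z_j=f^q_j(e)$ throughout.

### 3.3 Analysis

The first lemma rests on the fact that each stage replaces the current loss by roughly its square root.

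**Lemma 3.** For $r\ge1$,
$$\mathbb EZ_j^2\le8(r+1)\left(37\rho M_j+\theta\sqrt{M_j\nu_j}\right).$$

A neighborhood of depth $r$ can contain $D^r$ edges. The next lemma shows that the estimator inspects few of them on average.

**Lemma 4.** For $r\ge1$, evaluating $Z_j$ on a uniform edge takes at most $12(r+1)4^r\Psi_j/\theta$ further queries in expectation.

**Theorem 1.** For either coefficient and every $r\ge0$, Cascade solves Problem 1 with depth $r$, using only $\mathtt{Edge}$ and $\mathtt{List}$. Its expected number of queries is
$$O\!\left(5^r\big(D^{1/2^r}+\sqrt\chi\big)\,B\,L\right),\qquad L=\log(k/\eta)+\log\log(4DB).$$

## 4 Lower bounds

### 4.1 Setting

Both constructions hide the triangles from all the information that an algorithm is given.

**Graphs.** Let $H$ be a $b$-regular bipartite multigraph on $h$ nodes, with $b\ge2$ and a sign $\pm1$ on every edge. Number the parallel edges between each pair of nodes $0,1,\dots$, positive edges first. Define $G(H)$ as follows.

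- The *ordinary* nodes are the triples $(u,\sigma,z)\in V(H)\times\{\pm1\}\times\mathbb Z_b$.
- An edge $uv$ of $H$ with number $i$ and sign $\tau$ joins $(u,\sigma,z)$ to $(v,\tau\sigma,i-z)$, for all $\sigma$ and $z$.
- There are two sets $U_{+1},U_{-1}$ of $b$ *hubs* each. Every hub in $U_\sigma$ is adjacent to all ordinary nodes with second coordinate $\sigma$.

The coordinate $z$ only serves to make the graph simple. The nodes of $H$ are divided into *classes*, and the copies of a class form a bucket. All hubs join one designated bucket.

We access $H$ through two operations. $\mathtt{Draw}$ returns a uniform node of a chosen class. $\mathtt{Open}(u)$ returns the neighbors of a known node $u$, with their classes and the signs of the edges.

**Lemma 5.** The graph $G(H)$ has the following properties.

(a) Every edge lies in at most $b$ triangles. The degrees and the values $W_v$ depend only on $b$, $h$ and whether $v$ is a hub. The value $W_v$ of a hub is at least that of an ordinary node.

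(b) Every triangle consists of a hub and a copy of a positive edge of $H$. Let $E_j$ be the positive edges whose triangles meet $V_j$. Suppose that, in each such triangle, the corners of $V_j$ have total weight $\omega$. Then, for every orientation of $E_j$ with in-degrees $\mathrm{in}(v)$,
$$\Psi_j=\frac{2\omega}{3h}|E_j|,\qquad M_j\le\frac{2\omega^2}{3h}\sum_v\mathrm{in}(v)^2 .$$

(c) Each query can be simulated by at most one $\mathtt{Draw}$ and one $\mathtt{Open}$. If both are used, the drawn node is the one opened. An algorithm of depth $r$ only opens nodes within distance $r$ of drawn nodes.

**Random instances.** A *template* is a finite set of left and right nodes, each with a class and $b$ stubs (half-edges). Every stub has a *kind*. Every kind has a sign and occurs equally often on both sides. To generate $H$, take $N$ copies of each node and match the left and right stubs of each kind uniformly at random. Then label the nodes of each class in uniformly random order.

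For large $N$, exploring $H$ resembles the following *tree process*. A $\mathtt{Draw}$ creates a new copy of a uniform template node of the chosen class. An $\mathtt{Open}$ attaches a new node to each unmatched stub, through a uniform template stub of the same kind on the other side. New nodes receive uniform unused labels of their class.

**Lemma 6.** Let $\mathcal T_0,\dots,\mathcal T_J$ be templates with the same $b$ and the same class sizes. Suppose that, for each $N$, their graphs are valid inputs for the same $D,q,R,\varepsilon$, and each $\mathcal T_j$ with $j\ge1$ differs from $\mathcal T_0$ by more than $2\varepsilon$ in some bucket average.

Consider an algorithm that solves Problem 1 with $\eta\le1/100$. Suppose that, for every $s$, its first $s$ queries can be simulated by a number of operations bounded independently of $N$. Suppose also that the laws $P_j$ of the resulting tree-process transcripts satisfy
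$$\frac1J\sum_{j=1}^J\mathrm{KL}(P_0\|P_j)\le\kappa s .$$
Then, for large $N$, the algorithm makes at least $\ln(1/\eta)/(4\kappa)$ queries with probability at least $1/2$ on the random graph of $\mathcal T_0$.

### 4.2 The cost of limited depth

**Theorem 2.** Fix either coefficient, integers $D\ge2$ and $r\ge0$, and $\eta\le1/100$. For every algorithm of depth $r$ that solves Problem 1, there is a one-bucket input with bound $D$, including a choice of $\varepsilon$, on which its expected number of queries is
$$\Omega\big(D^{1/2^r}B\log(1/\eta)\big).$$
The implied constant is absolute.

**Construction.** Let $\beta\ge4$ be even, and put
$$b=\tfrac12\beta^{2^r},\qquad a_0=0,\qquad a_i=\beta^{2^r-2^{i-1}}\quad(1\le i\le r+1).$$
Define the integers $n_0=\beta a_1\cdots a_{r+1}$ and $n_i=n_{i-1}(b-a_{i-1})/a_i$.

On each side, $\mathcal T_0$ has layers $0,\dots,r+1$, with $n_i$ nodes in layer $i$. Each pair of joined layers uses its own kind.

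- A node of layer $i$ has $a_i$ positive stubs toward layer $i-1$ of the other side.
- If $i\le r$, its other $b-a_i$ stubs are positive and lead to layer $i+1$ of the other side.
- If $i=r+1$, its other $b-1$ stubs are negative and lead to layer $r+1$ of the other side.

Each side also has $\sum_in_i$ *fillers*, whose stubs all have one further negative kind. To obtain $\mathcal T_1$, change all stubs of $n_0/\beta$ fillers on each side to one new positive kind.

The layers grow so quickly that the best split pushes the weight outward at little cost. Within depth $r$, however, layer 0 looks exactly like the positive fillers, whose weight cannot be pushed away.

**Corollary 1.** Fix $\eta\le1/100$. Every algorithm of depth 0 that solves Problem 1 makes, on some one-bucket input, $\Omega(D/\log^3D)$ times as many expected queries as Cascade with $r=\lceil\log_2\log_2D\rceil$.

This covers Triad even though its preprocessing scans the graph. On these inputs its range and pseudo-dimension bounds depend only on $b$, $h$ and $q$. Its linear-time filter of low-degree nodes removes nothing once $b$ exceeds a constant.

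### 4.3 The cost of many buckets

**Theorem 3.** Fix either coefficient, integers $D\ge2$ and $1\le\chi\le D+2$, and $\eta\le1/100$. For every algorithm that solves Problem 1, with no limit on depth, there is an input with bound $D$ and at most $\chi$ buckets, including a choice of $\varepsilon$, on which its expected number of queries is
$$\Omega\big(\sqrt\chi\,B\log(1/\eta)\big).$$

**Construction.** Let $\beta\ge2$ be an integer and put $b=\beta^2$. The classes are $0,1,\dots,b$, and the hubs join bucket 0. The kinds are the pairs $(j,\tau)$ with $1\le j\le b$ and sign $\tau$. The left side is class 0. For each sign $\tau$, the template $\mathcal T_0$ has:

- $b(b-\beta)$ left *spread* nodes, with one stub of each kind $(1,\tau),\dots,(b,\tau)$;
- for each $j$, $\beta$ left *focused* nodes, with $b$ stubs of kind $(j,\tau)$;
- for each $j$, $b$ right nodes of class $j$, with $b$ stubs of kind $(j,\tau)$.

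Every kind has $b^2$ stubs on each side. To obtain $\mathcal T_j$, change one focused node and one right node from kind $(j,-)$ to kind $(j,+)$.

Spread nodes serve all buckets at once, but they are identical in all the templates. The change is carried by focused nodes and right nodes, each of which concerns only one bucket.

## 5 Related Work

**Triadic coefficients.** The closest work is Triad [15], whose case $q=0$ is the estimator of de Lima et al. [9]. These papers prove upper bounds for their own estimators and do not compare them with the best split. Wedge sampling [16] estimates clustering averages from $O(k\varepsilon^{-2}\log(k/\eta))$ samples. Our lower bounds allow its queries, but we do not claim that Cascade is cheaper on every input. Boldrin and Seshadhri [7] treat degree buckets in one-pass streams, which is a different access model.

**Dividing weight among sampling units.** Splits go back to the multiplicity estimators of Birnbaum and Sirken [5]. Patone and Zhang [14] develop a general theory and propose inverse-degree weights, which have depth 1 in our terms. Charging triangles to lightly loaded nodes or edges is standard in triangle counting [4, 6, 10], with guarantees stated through the graph size, the triangle count and the arboricity. We know of no earlier trade-off between depth and distance from the best split, and of no earlier form of the $\sqrt\chi$ bound.

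**Local load balancing.** Minimizing $\mathbb Ef_x^2$ is fractional $\ell_2$ load balancing. Assadi, Bernstein and Langley [1] approximate all norms within a constant in polylogarithmically many distributed rounds. We borrow their rule of assigning an item at the smallest dyadic threshold that accepts it. Our stages are a randomized form of parallel peeling [3]. The recursion in Lemma 3 is modeled on the proof of Doob's $L^2$ inequality, and averaging the cost of a recursive local procedure is in the spirit of [19]. Layered graphs with identical local views are a classical lower-bound tool [11, 12]. Averaging divergences over alternatives is familiar from bandit lower bounds [2].

## 6 Conclusion

In our query model, the distance between Triad's estimators and the best split is governed by two quantities. The loss $D^{1/2^r}$ comes from limited exploration, and it becomes polylogarithmic only at depth $(1-o(1))\log_2\log_2D$. The loss $\sqrt\chi$ comes from serving many buckets, and it remains at every depth.

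We do not know whether the factor $5^r$ is necessary. It is also open whether the lower bounds hold on graphs whose maximum degree is polynomial in $D$, since our hubs have much larger degree.

## A Missing Proofs

**Proof of Lemma 1.** Let $x^*$ attain $M_j$, with load $f^*$.

(a) The left side is at most $\frac1m\sum_c\sum_{e\in c}w_cx^*_{c,e}y(e)=\mathbb E[f^*y]$. Apply Cauchy–Schwarz.

(b) We have $\sum_ef^*(e)^2\ge\sum_cw_c^2\sum_{e\in c}(x^*_{c,e})^2\ge\frac13\sum_cw_c^2$. Each edge lies in at most $3D$ corners, so every split has $\sum_ef_x(e)^2\le3D\sum_cw_c^2$.

(c) By Cauchy–Schwarz, $\Psi_j^2$ is at most $M_j$ times the fraction of edges that lie in a corner of $V_j$. These fractions sum to at most $\chi$.

(d) In $x^*$, a corner gives weight only to its least loaded edges, since otherwise a small shift would lower the objective. Let $F$ be the set of edges of maximum load. A corner that gives weight to $F$ then has all three edges in $F$. Hence every split, including $x^q$, puts at least as much weight on $F$ as $x^*$ does. The maximum load is therefore at most $R$. ∎

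**Notation for Lemmas 2–4.** At a fixed threshold $\lambda$, let $A_t(c)$ be the probability that $c$ survives $\mathtt{Trial}(c,\lambda,t)$. For $t\ge1$ put
$$S_t(e)=\sum_{c\ni e}w_cA_{t-1}(c),\qquad p_t(e)=\frac{S_t(e)}{\lambda+S_t(e)}.$$
We add a superscript $\lambda$ when needed. The iterations of $\mathtt{Race}(e,\lambda,t)$ are independent, and each ends the race with probability $(\lambda+S_t(e))/(\lambda+w(e))$. Therefore
$$\Pr[\text{it returns }c]=\frac{w_cA_{t-1}(c)}{\lambda+S_t(e)},\qquad \mathbb E[\text{number of draws of }c]=\frac{w_c}{\lambda+S_t(e)}.\tag{1}$$
It returns $\bot$ with probability $1-p_t(e)$, so
$$A_t(c)=A_{t-1}(c)\prod_{e\in c}p_t(e).\tag{2}$$
In the cascade split, $c$ reaches threshold $\lambda$ with probability
$$\Pi_\lambda(c)=\mathbf 1[c\text{ is heavy}]\prod_{\lambda'<\lambda}A_r^{\lambda'}(c).$$

**Proof of Lemma 2.** The selection probabilities for $t=0$ sum to at most one. If $\lambda\ge R$, their sum is $f^q_j(e)/\lambda\le1$. If $\lambda<R$, there are at most $3D$ eligible corners, each of weight at most $\lambda/(3D)$.

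For $t\ge1$, equation (1) gives
$$\mathbb E[\lambda Y_{\lambda,t}\mid e]=\sum_{c\ni e}w_c\,\Pi_\lambda(c)\,A_{t-1}(c)\,(1-p_t(e))\prod_{e'\text{ before }e\text{ in }c}p_t(e').$$
The factor multiplying $w_c$ is the probability that $e$ claims $c$ at threshold $\lambda$ and stage $t$ in the cascade split. The same holds for $t=0$ by construction. Thus $\mathbb E[Z_j\mid e]$ is the load of $e$ in that split, and $\mathbb EZ_j=\Psi_j$.

For the range, $Z_j\le\theta+2(r+1)\lambda_{\max}\le6(r+1)R$.

Stage 0 makes no query. By induction on $t$, a trial through stage $t$ on a corner revealed at depth $d$ uses depth at most $d+t$, and so does a stage-$t$ race at one of its edges. Corners of the sampled edge are revealed at depth 0. Testing heaviness lists the base, at depth $1\le r$. ∎

**Proof of Lemma 3.** The proof has three steps.

*Step 1: bases.* Let
$$Q=\mathbb E[g\min\{g,\theta\}]=\mathbb E\big[g^2\mathbf 1[g\le\theta]\big]+\theta\,\mathbb E\big[g\mathbf 1[g>\theta]\big].$$
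Put $y=\theta$ on edges with an endpoint in $V_j$, and $y=\min\{g,\theta\}$ elsewhere. Both sides of a corner have an endpoint in $V_j$. Hence a corner $c$ with base $e$ has $\min_{e'\in c}y(e')\ge\min\{g(e),\theta\}$. Also $\mathbb Ey^2\le Q+\theta^2\nu_j$. Lemma 1(a) gives $Q^2\le M_j(Q+\theta^2\nu_j)$, so
$$Q\le M_j+\theta\sqrt{M_j\nu_j}.\tag{3}$$

*Step 2: surviving weight.* Define
$$T_t(\lambda)=\frac1m\sum_cw_cA^\lambda_t(c),\qquad\Phi_t=\sum_{\lambda\in\Lambda}\lambda T_t(\lambda).$$
A corner survives stage 0 only if $\lambda<3Dw_c$, and these thresholds sum to at most $6Dw_c$. Lemma 1(b) gives $\Phi_0\le18DM_j$.

For $t\ge1$, now put $y(e)=\sum_\lambda\lambda p_t^\lambda(e)$. By (2), we have $\sum_\lambda\lambda A_t^\lambda(c)\le y(e)$ for every $e\in c$. Lemma 1(a) gives $\Phi_t^2\le M_j\mathbb Ey^2$. Since $p_t^\lambda\le\min\{1,S_t^\lambda/\lambda\}$,
$$y(e)^2\le2\sum_\lambda\lambda p_t^\lambda(e)\sum_{\lambda'\le\lambda}\lambda'\le4\sum_\lambda\lambda^2p_t^\lambda(e)\le4\sum_\lambda\lambda S_t^\lambda(e).$$
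Every corner has three edges, so $\mathbb ES_t^\lambda=3T_{t-1}(\lambda)$. We obtain $\Phi_t^2\le12M_j\Phi_{t-1}$, and by induction
$$\Phi_t\le18D^{1/2^t}M_j.\tag{4}$$

*Step 3: the estimator.* Let $X_\lambda=\sum_t\lambda Y_{\lambda,t}\le(r+1)\lambda$. As in Step 2,
$$\Big(\sum_\lambda X_\lambda\Big)^2\le4(r+1)\sum_\lambda\lambda X_\lambda .$$
By the proof of Lemma 2, $\mathbb EX_\lambda\le\frac1m\sum_cw_c\Pi_\lambda(c)$. The right side equals $\mathbb E[g\mathbf 1[g>\theta]]$ for $\lambda=\theta$, and is at most $T_r(\lambda/2)$ for $\lambda>\theta$. Bounding the square of a sum of two terms by twice the sum of their squares gives
$$\mathbb EZ_j^2\le8(r+1)(Q+2\Phi_r).$$
Now apply (3) and (4). ∎

**Proof of Lemma 4.** Fix $\lambda$. Let $\mathrm{tr}_t(c)$ be the expected number of queries of $\mathtt{Trial}(c,\lambda,t)$. Let $\mathrm{ra}_t(e)$ be that of $\mathtt{Race}(e,\lambda,t)$, excluding its initial listing of $e$. Then $\mathrm{tr}_0=0$. Whether an iteration starts is independent of its own randomness, so (1) gives
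$$\mathrm{ra}_t(e)=\frac{\sum_{c\ni e}w_c\,\mathrm{tr}_{t-1}(c)}{\lambda+S_t(e)},\qquad \mathrm{tr}_t(c)=\mathrm{tr}_{t-1}(c)+A_{t-1}(c)\sum_{e\in c}\big(1+\mathrm{ra}_t(e)\big).$$
Put $K_t=\frac1m\sum_cw_c\,\mathrm{tr}_t(c)$. Then
$$K_t\le K_{t-1}+3\Psi_j+\mathbb E[S_t\,\mathrm{ra}_t]\le4K_{t-1}+3\Psi_j .$$
Hence $K_t\le(4^t-1)\Psi_j$ at every threshold.

Now consider $Y_{\lambda,t}$ with $\lambda=2^i\theta$. The sampled edge is already listed. From each of its three edges, a corner $c$ is selected with probability at most $w_c/\lambda$, and at most $w_cA_{t-1}(c)/\lambda$ if $t\ge1$. Averaged over the sampled edge, the costs are bounded as follows.

| Step | Expected queries |
|---|---|
| Selection, for $t\ge1$ | $3K_{t-1}/\lambda$ |
| Heaviness test | $3\Psi_j/\lambda$ |
| Trials at the $i$ lower thresholds | $3i\,4^r\Psi_j/\lambda$ |
| Races at preceding edges, for $t\ge1$ | $3(K_t-K_{t-1})/\lambda$ |

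The total is at most $3(i+1)4^r\Psi_j/(2^i\theta)$. Sum over the $r+1$ stages and use $\sum_{i\ge0}(i+1)2^{-i}=4$. ∎

**Proof of Theorem 1.** We bound the error probability, the number of phases and the cost of a phase.

*Correctness.* Fix a phase $i$ and a bucket $j$. The samples of $Z_j$ are independent, unbiased and bounded by $\bar R=6(r+1)R$. Since $\bar R\varepsilon\le\bar\mu_i$, we have $s_i\bar\mu_i/\bar R^2\ge10\ell_i$. We use Fact 1 of Appendix B.

- If $\mathbb EZ_j^2>4\bar\mu_i$, the bucket passes the stopping test with probability at most $e^{-\ell_i}$.
- If $\mathbb EZ_j^2\le4\bar\mu_i$, its sample mean errs by more than $\varepsilon$ with probability at most $2e^{-\ell_i}$.

A wrong output therefore has probability at most $\sum_i2ke^{-\ell_i}\le\eta$.

*Stopping.* Let $i^*$ be the first phase with $\mu_i\ge\rho M$. For $i\ge i^*$ we have $\theta_j\sqrt{M_j\nu_j}\le\mu_i$, so Lemma 3 gives $\mathbb EZ_j^2\le\bar\mu_i$. For $r=0$, this follows from Lemma 1(b). By Fact 1, each such phase fails to stop with probability at most $ke^{-\ell_i}\le1/40$.

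Moreover, $\mu_{i^*}\le2\rho M+R\varepsilon\le2\rho\varepsilon^2B$. As $R\ge\varepsilon$, this gives $2^{i^*}\le2DB$ and $\ell_{i^*}=O(L)$.

*Cost.* For buckets with $\theta_j<2R$, Cauchy–Schwarz and Lemma 1(c) give
$$\sum_j\frac{\Psi_j}{\theta_j}\le\frac{\sum_j\Psi_j\sqrt{\nu_j}}{\sqrt{\rho\mu_i}}\le\sqrt{\frac{2\chi M}{\rho\mu_i}} .$$
A bucket with $\theta_j=2R$ explores only if $q>1/4$. In that case $x^q$ puts weight at least $m\Psi_j/2$ on at most $m\nu_j$ sides, each of load at most $R$. Hence $\Psi_j/\theta_j\le\nu_j$, and these terms sum to at most 2.

By Lemma 4, the expected cost of phase $i$, given that it starts, is
$$O\!\left((r+1)^24^r\,\frac{\ell_i}{\varepsilon^2}\Big(\mu_i+\sqrt{\chi M\mu_i/\rho}\Big)\right).$$
This expression grows by a factor between $\sqrt2$ and 4 per phase. With the stopping probabilities above, the total expected cost is within a constant of its value at $i^*$. Substitute $\mu_{i^*}\le2\rho\varepsilon^2B$, $M\le\varepsilon^2B$ and $(r+1)^24^r=O(5^r)$. ∎

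**Proof of Lemma 5.** The ordinary nodes induce a simple $b$-regular bipartite graph, and no two hubs are adjacent. So a triangle consists of a hub and an ordinary edge whose ends have the same $\sigma$, that is, a copy of a positive edge. There are $b^2h$ ordinary edges and $2b^2h$ hub edges, so $m=3b^2h$.

(a) An ordinary edge lies in $0$ or $b$ triangles. A hub edge at a copy of $v$ lies in one triangle per positive edge at $v$. Ordinary nodes have degree $2b$, and hubs have degree $bh\ge2b$, which settles clustering. For closure, $2W_v$ equals $b(2b-1)+b(bh-1)$ at ordinary nodes and $bh(2b-1)$ at hubs. The second exceeds the first by $b(b-1)(h-2)\ge0$.

(b) Each edge of $E_j$ yields $2b^2$ triangles, which gives $\Psi_j$. If the edge points to $v$, assign all corners of each of its triangles to the hub edge at the copy of $v$. Each of the $2b^2$ hub edges at copies of $v$ then has load $\omega\,\mathrm{in}(v)$. All other loads are zero.

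(c) The class sizes are known, so one $\mathtt{Draw}$ yields a uniform ordinary node, either overall, in a given bucket, or with a given $\sigma$. This handles $\mathtt{Node}$, and $\mathtt{Neighbor}$ at a hub.

Opening $u$ determines all edges at copies of $u$ and all triangles on these edges. This handles $\mathtt{Neighbor}$ at an ordinary node, and $\mathtt{List}$, since two hubs are never adjacent.

For $\mathtt{Edge}$, draw and open a uniform ordinary node. Return one of its ordinary edges with probability $1/3$ and one of its hub edges otherwise, uniformly in each case.

By induction, an ordinary node in an answer of depth $i$ is a copy of a node within distance $i+1$ of a drawn node. A query of depth $i$ therefore opens a node within distance $i$ of a drawn node. ∎

**Proof of Lemma 6.** Let $s$ be the largest integer below $\ln(1/\eta)/(4\kappa)$, and truncate the algorithm after $s$ queries. At most $K$ nodes are seen, where $K$ does not depend on $N$.

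Expose the matchings and labels of $H$ only when needed. To find the partner of a stub, propose a uniform suitable template stub and a uniform copy index in $\{1,\dots,N\}$, and repeat if that stub is already matched. A first proposal, or a $\mathtt{Draw}$, hits a node already seen with probability at most $K/N$. Until this happens, the exploration coincides with the tree process. The two are therefore within total variation distance $K^2/N$, which is at most $\eta$ for large $N$.

By Lemma 5(a), the algorithm is given the same information under all templates. The bucket averages depend only on the template and $N$, since they are determined by the number of positive stubs in each class.

Choose $j$ with $\mathrm{KL}(P_0\|P_j)\le\kappa s$. Let $\mathcal E$ be the event that the algorithm halts within $s$ queries with an answer correct for $\mathcal T_0$. Such an answer is wrong for $\mathcal T_j$, so $P_j(\mathcal E)\le2\eta$.

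Suppose the algorithm halts within $s$ queries with probability at least $1/2$ under $\mathcal T_0$. Then $P_0(\mathcal E)\ge1/2-2\eta\ge0.48$. Fact 2 and $\eta\le1/100$ give
$$\kappa s\ge0.48\ln\frac1{2\eta}-\ln2\ge\frac14\ln\frac1\eta,$$
which contradicts the choice of $s$. ∎

**Proof of Theorem 2.** Use the templates of Section 4.2, with one class. Let $\pi=n_0/(2\sum_in_i)$ be the fraction of nodes in layer 0, and let $\gamma=\pi/\beta$ be the fraction changed in $\mathcal T_1$. Since $n_1\ge2n_0$, we have $\pi\le1/6$.

All triangles have the same total corner weight $\omega$, under both templates. Thus $R=b\omega$ is valid for every $q$. The template $\mathcal T_1$ has $\gamma hb/2$ more positive edges than $\mathcal T_0$. By Lemma 5(b), the averages differ by $\gamma R/3$. Set $\varepsilon=\gamma R/7$.

*The benchmark.* Under $\mathcal T_0$, orient every positive edge toward its higher layer. Put $\xi_i=b/a_i=\frac12\beta^{2^{i-1}}$. Then $n_i\le n_0\xi_1\cdots\xi_i$, so
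$$\sum_{i=1}^{r+1}n_ia_i^2\le n_0b^2\sum_{i=1}^{r+1}\frac{\xi_1\cdots\xi_{i-1}}{\xi_i}=n_0b^2\sum_{i=1}^{r+1}\frac{2^{2-i}}{\beta}\le\frac{4n_0b^2}\beta .$$
Lemma 5(b) gives $M\le\frac83\gamma R^2$. Hence every graph generated from $\mathcal T_0$ has
$$B\le138/\gamma.\tag{5}$$

*The divergence.* At each $\mathtt{Draw}$, open all nodes within distance $r$ of the drawn node. By Lemma 5(c), no other operation is needed. In the tree process each draw reveals an independent rooted signed tree of height $r+1$, which we call its *view*. The labels carry no information about the template.

Under $\mathcal T_0$, the view is entirely positive with probability at least $\pi$, because nodes in layers $0,\dots,r$ have only positive stubs. It is entirely negative with probability at least $1/2$, because of the fillers. Passing to $\mathcal T_1$ moves mass $\gamma$ from the negative view to the positive view and changes nothing else. By Fact 2, the divergence per draw is at most
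$$\frac{\gamma^2}{\pi}+\frac{\gamma^2}{1/2-\gamma}\le\frac{2\gamma^2}\pi=\frac{2\gamma}\beta .$$
By Lemma 6, some graph of $\mathcal T_0$ forces at least $\beta\ln(1/\eta)/(16\gamma)$ expected queries. By (5), this is $\Omega(\beta B\log(1/\eta))$.

*The parameters.* If $(2D)^{1/2^r}\ge4$, let $\beta$ be the largest even integer not exceeding this number. Then $b\le D$ and $\beta\ge D^{1/2^r}/2$, as required.

Otherwise $D^{1/2^r}<4$, and it suffices to prove the bound $\Omega(B\log(1/\eta))$. We do so for unlimited depth. Use the templates built for $r=0$ and $\beta=4$, which have $b=2$. To simulate $s$ queries, open to distance $s$ at each draw. The change still moves mass $\gamma$ from the negative view to the positive view. The latter has probability at least $\gamma$ under $\mathcal T_1$, so the divergence per draw is at most $\gamma+\gamma^2/(1/2-\gamma)\le2\gamma$. Apply Lemma 6 and (5). ∎

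**Proof of Corollary 1.** For depth 0, the construction has $b=D$, $\beta=2D$ and $1/\gamma=4D(D+1)$. It forces $\Omega(DB)$ queries, and $B=O(D^2)$ by (5). For $r=\lceil\log_2\log_2D\rceil$, Theorem 1 gives
$$O\big((\log D)^{\log_25}\,B\log\log(4D)\big)=O(B\log^3D)$$
queries on the same input. ∎

**Proof of Theorem 3.** For $\chi\le5$, use the last paragraph of the proof of Theorem 2. Otherwise take the templates of Section 4.3 with $\beta=\lfloor\sqrt{\chi-2}\rfloor$. Then $b\le D$, and there are $b+1\le\chi$ buckets. In each template, class 0 has $2b^2$ nodes and every other class has $2b$. Thus $h=4b^2N$.

All corners of buckets $1,\dots,b$ have the same weight $\omega$, and every triangle has exactly one such corner. Its other two corners belong to bucket 0. Each weighs at most $\omega/b$, by Lemma 5(a) and $|V_0|\ge b|V_1|$. Hence all loads of bucket 0 are at most $2\omega$, and $R=b\omega$ is valid for every $q$.

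The template $\mathcal T_j$ adds $bN$ edges to $E_j$, which raises $\Psi_j$ by $\omega/(6b)$. Set $\varepsilon=\omega/(13b)$.

*The benchmark.* We have $M_0\le4\omega^2$. Fix $j\ge1$ and generate $H$ from $\mathcal T_0$. Orient an edge of $E_j$ to the left if its left end is spread, and to the right otherwise. Spread nodes contribute at most $b^2N$ to $\sum_v\mathrm{in}(v)^2$.

Among the stubs of the $bN$ positive nodes of class $j$, those matched to focused nodes form a uniform subset of density $\beta/b$. As $N\to\infty$, the in-degrees of any two of these nodes converge to independent $\mathrm{Binomial}(b,\beta/b)$ variables. This distribution has second moment at most $\beta^2+\beta\le3b/2$. The in-degrees are bounded and exchangeable. By Chebyshev's inequality, their mean square is at most $2b$ with probability tending to one.

So for large $N$, with probability at least $3/4$, we have $\sum_v\mathrm{in}(v)^2\le3b^2N$ for all $j\ge1$. Lemma 5(b) then gives $M_j\le\omega^2/2$, and
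$$B\le4\cdot169\,b^2+13b^2=689\,b^2.\tag{6}$$

*The divergence.* The *type* of a node is the multiset of the kinds of its stubs. Reveal it when the node is drawn or first opened. In the tree process, the class of a new neighbor is determined by its side and the kind of the connecting stub. Its type can therefore be sampled when it is first opened. Given the types, all answers have the same law under all templates.

Each query reveals at most one new type. A right node reached through an edge has a determined type. The other cases are listed below, with divergences bounded by Fact 2.

| Revealed node | Event | Under $\mathcal T_0$ | Under $\mathcal T_j$ | Divergence at most |
|---|---|---|---|---|
| Drawn from class $j$ | kind $(j,\pm)$ | $\frac12$ | $\frac{b\pm1}{2b}$ | $\frac1{b^2-1}$ |
| Drawn from class 0 | focused, kind $(j,\pm)$ | $\frac{\beta}{2b^2}$ | $\frac{\beta\pm1}{2b^2}$ | $\frac{\beta}{b^2(b-1)}$ |
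| Left, reached by kind $(j,\pm)$ | focused | $\frac\beta b$ | $\frac{\beta\pm1}{b\pm1}$ | $\frac{b-\beta}{b^2(\beta\pm1)}\le\frac1{b\beta}$ |

In the first and third rows only one template differs from $\mathcal T_0$. In the second row all $b$ of them do. In every row, the sum of the divergences over $j$ is at most $2/(b\beta)$.

The chain rule takes all expectations under $P_0$, so $\sum_j\mathrm{KL}(P_0\|P_j)\le2s/(b\beta)$. Lemma 6 applies with $J=b$ and $\kappa=2/(b^2\beta)$.

With probability at least $1/4$, both (6) holds and the algorithm makes at least $b^2\beta\ln(1/\eta)/8$ queries. Some graph satisfying (6) therefore forces $\Omega(\beta B\log(1/\eta))$ expected queries. Finally, $\beta=\Omega(\sqrt\chi)$. ∎

## B Auxiliary theoretical results

**Fact 1 (Chernoff and Bernstein bounds [8, 13]).** Let $\bar X$ be the mean of $s$ independent copies of a variable $X\in[0,C]$ with mean $v$. For every $v'\ge v$ and $\varepsilon>0$,
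$$\Pr[\bar X\le v/2]\le e^{-sv/(8C)},\qquad\Pr[\bar X\ge2v']\le e^{-sv'/(3C)},$$
$$\Pr[|\bar X-v|>\varepsilon]\le2\exp\left(-\frac{s\varepsilon^2}{2\operatorname{Var}X+2C\varepsilon/3}\right).$$

**Fact 2 (relative entropy; see [8]).** For distributions $P,P'$ on a finite set and every event $\mathcal E$,
$$P(\mathcal E)\ln\frac1{P'(\mathcal E)}-\ln2\le\mathrm{KL}(P\|P')\le\sum_z\frac{(P(z)-P'(z))^2}{P'(z)}.$$
For a sequence of observations, the chain rule states that $\mathrm{KL}(P\|P')$ is the expectation under $P$ of the sum of the conditional divergences of the steps.
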